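# Uniform Quadratic Convergence for Optimal Hand Grasping in a Real-Number Model

Claude

*Autonomous unpublished manuscript*

***Abstract*—The contact forces of a hand with $N$ fingers can be chosen by minimizing $\operatorname{tr}P-\log\det P$ over positive definite matrices with $N$ diagonal $2\times2$ blocks, subject to six independent linear constraints. Helmke, Hüper, and Moore proved that a Newton iteration with an explicit step size converges from any feasible point, eventually at a quadratic rate. Its transient can be arbitrarily long. We give a deterministic algorithm that needs no feasible point. It detects infeasibility or finds a start from which the $k$th iterate has relative error at most $(2N)^{-2^k}$. In exact real arithmetic, with square roots, rounding, and a bounded number of root extractions of bounded degree, it takes $O(N)$ operations, whatever the data. Without those root extractions it takes $O(N+\log\log\kappa)$ operations, where $\kappa$ measures the conditioning of the optimum. We prove that this is optimal in that model. The constants are absolute, but very large.**

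***Index Terms*—Analytic center, dextrous hand, fixed-dimensional optimization, inscribed ellipsoid, Newton algorithm, optimal grasping.**

## I. Introduction

A robotic hand must balance the load on an object while keeping every contact force inside its friction cone. The forces are recomputed under a deadline. One would therefore like a bound on the computation that survives a jump in the load, or a grasp that is about to slip.

Buss, Hashimoto, and Moore [2] expressed the friction constraints as positive definiteness of a matrix $P$. Dikin-type algorithms [3] and a linear matrix inequality formulation [4] followed. Helmke, Hüper, and Moore [1] reduced the blocks of $P$ to size $2\times2$ and gave an explicit Newton step size. Their main result [1, Theorem V.1] is convergence from every feasible point, at a locally quadratic rate. It does not say when that rate sets in. They also name infeasible initial conditions and changing loads as challenges.

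General optimization theory bounds the cost of reaching the quadratic regime, but the bounds depend on the data. Let $\Phi$ be the cost, $P^*$ its minimizer, and

$$\kappa=\max\{\|P^*\|_2,\ \|(P^*)^{-1}\|_2\}.$$

Damped Newton methods take $O(1+\Phi(P_0)-\Phi(P^*))$ steps [5], and optimal step lengths are studied in [6]. Path following takes $O(\sqrt N\log(N\kappa))$ steps [5]. A step costs only $O(N)$ operations, as Boyd and Wegbreit [7] exploited for a related grasping cost. Permenter's geodesic method [8] dispenses with a feasible start, and recent work [9] obtains asymptotically superlinear path following on degenerate problems.

The best operation counts that we can derive from existing methods use the fact that the dual problem has six variables. The ellipsoid method [10] gives $O(N\log(N\kappa))$. Renegar's algebraic algorithm [11] gives $N^{O(1)}\log\log\kappa$.

For linear programs in fixed dimension, linear-time algorithms with no condition number are well known [12]–[14]. They rely on the optimum being determined by a few constraints. That property fails here, since every finger contributes to the logarithmic term.

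We show that a linear, data-independent bound holds nevertheless. The contributions are as follows, with operations counted in exact real arithmetic as specified in Section II-D.

- Without any initial point, $O(N)$ operations detect infeasibility or give a start from which the iteration of [1] has relative error at most $(2N)^{-2^k}$ for every $k\ge0$. The operations include rounding and $O(1)$ root extractions of bounded degree.
- Without these root extractions the cost is $O(N+\log\log\kappa)$, and there is a matching lower bound.
- With only the operations used in [1], namely arithmetic, comparisons, and square roots, the cost is $O(N\log\log N+\log\log\kappa)$. This still improves on both counts above.
- For a fixed grasp map, polynomial preprocessing allows each new load to be handled in $O(\log N)$ operations, including $O(1)$ root extractions. The output is six numbers that determine every finger force to relative accuracy $1/N$.

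These are complexity results. The constants are too large to suggest a faster implementation for a hand with a few fingers.

Section II sets up the problem and its dual. Section III localizes the dual optimum with one inscribed ellipsoid, and Section IV refines this by merging similar fingers. The main results are in Section V, and Section VI concludes.

## II. The Grasping Problem and Its Dual

### A. Constraints and Cost Function

Let $n=2N$. Let $\mathcal S_B$ be the space of block diagonal matrices with $N$ blocks of size $2\times2$. The blocks are real symmetric for point contacts and Hermitian for soft contacts [1]. Given linearly independent $A_1,\dots,A_m\in\mathcal S_B$ and $b\in\mathbb R^m$, put

$$\mathcal P=\{P\in\mathcal S_B:\ P>0,\ \operatorname{tr}(A_jP)=b_j,\ j=1,\dots,m\},\qquad \Phi(P)=\operatorname{tr}P-\log\det P. \tag{1}$$

For grasping, $m=6$. We allow any fixed $m$, and *all constants depend on $m$ only*. If $\mathcal P\neq\emptyset$, then $\Phi$ has a unique minimizer $P^*$ on $\mathcal P$ [1, Theorem III.1].

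A prime denotes transposition. We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball of $\mathbb R^m$, and $\|\cdot\|$, $\|\cdot\|_2$ for the Frobenius and spectral norms. The local norm and the relative error are

$$\|X\|_P=\|P^{-1/2}XP^{-1/2}\|,\qquad \delta(P)=\|P-P^*\|_{P^*}.$$

If $0<Q\le tP$, then $\|X\|_P\le t\|X\|_Q$.

### B. Newton Algorithm

For $P\in\mathcal P$, let $\Pi$ be the orthogonal projection of $\mathcal S_B$ onto the orthogonal complement of the matrices $P^{1/2}A_jP^{1/2}$. Put $L=\Pi(I-P)$ and $\lambda=\|L\|$. The iteration of [1] is

$$P_+=P+\alpha P^{1/2}LP^{1/2},\qquad \alpha=\frac{1+2\lambda-\sqrt{1+4\lambda}}{2\lambda^2}, \tag{2}$$

with $\alpha=1$ if $\lambda=0$. It costs $O(N)$ operations per step. The step size satisfies $\alpha\lambda<1$ and $\alpha=(1-\alpha\lambda)^2$, so $0\le1-\alpha\le2\lambda$.

In particular, $P_+<2P$. Reaching $\delta\le1/2$ therefore takes at least $\log_2\|P_0^{-1/2}P^*P_0^{-1/2}\|_2-1$ steps. Thus no sharper analysis of (2) can give a bound that is uniform in $P_0$.

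### C. Dual Cost Function

For $y\in\mathbb R^m$, define

$$S(y)=I-\sum_jy_jA_j,\qquad F(y)=-b'y-\log\det S(y),$$

with $F(y)=+\infty$ unless $S(y)>0$. The function $F$ is strictly convex on its domain, and $\nabla F(y)=0$ says that $S(y)^{-1}\in\mathcal P$. Together with the Lagrange condition for (1), this shows that $\mathcal P\ne\emptyset$ if and only if $F$ has a minimizer $y^*$. In that case $P^*=S(y^*)^{-1}$.

Write $F^*=F(y^*)$ and $\psi(X)=\operatorname{tr}X-\log\det(I+X)$. Since $b_j=\operatorname{tr}(A_jP^*)$,

$$F(y)-F^*=\psi(X),\qquad X=(P^*)^{1/2}S(y)(P^*)^{1/2}-I. \tag{3}$$

The next estimates are of a standard kind [5]. They reduce our task to approximate minimization of $F$.

*Lemma II.1:* Suppose that $\mathcal P\neq\emptyset$.

1. If $P\in\mathcal P$ and $\delta(P)\le1/8$, then $\delta(P_+)\le4\delta(P)^2$.
2. If $F(y)-F^*\le\Delta\le1/256$, then $\delta(S(y)^{-1})\le4\sqrt\Delta$. Moreover, $O(N)$ arithmetic operations give $P\in\mathcal P$ with $\delta(P)\le4\sqrt\Delta$.

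*Proof:* For the first part, put $Z=P^{1/2}(P^*)^{-1}P^{1/2}$ and $\delta=\delta(P)=\|Z-I\|$. The Lagrange condition gives $\Pi(P-Z)=0$. Hence $L=\Pi(I-Z)$ and $\lambda\le\delta$. The matrix $Z^{-1}-I=P^{-1/2}(P^*-P)P^{-1/2}$ is fixed by $\Pi$, so

$$I+L-Z^{-1}=-\Pi\big((Z-I)^2Z^{-1}\big).$$

Consequently,

$$\|P_+-P^*\|_P=\|I+\alpha L-Z^{-1}\|\le\frac{\delta^2}{1-\delta}+2\delta^2 .$$

Now use $P\le(1+\delta)P^*$ and $\frac98(\frac87+2)<4$.

For the second part, (3) shows that each eigenvalue $x$ of $X$ has $x-\log(1+x)\le1/256$. This forces $|x|\le1/2$, and there $x-\log(1+x)\ge x^2/3$. Thus $Q=S(y)^{-1}$ satisfies

$$Q\le2P^*,\qquad \|Q-P^*\|_Q=\|X\|\le\sqrt{3\Delta}.$$

Let $P=Q+\sum_j\xi_jQA_jQ$, where $\xi$ solves the $m$ equations $\operatorname{tr}(A_jP)=b_j$. This is the projection of $Q$, in the norm $\|\cdot\|_Q$, onto an affine space containing $P^*$. So $\|P-P^*\|_Q\le\sqrt{3\Delta}$ as well. Both $\delta(Q)$ and $\delta(P)$ are at most $2\sqrt{3\Delta}\le4\sqrt\Delta<1$. In particular, $P>0$. ∎

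### D. Counting Operations

We use a random access machine with exact real numbers and the constants $0,1$. There are three kinds of unit-cost operation.

- *Basic operations* are arithmetic, comparisons, square roots, and memory accesses.
- A *rounding* returns the integer part of a number of magnitude $O(N)$. The result may serve as an address.
- A *root extraction* returns the real roots of a nonzero polynomial whose degree is bounded by a constant.

Logarithms and iterated logarithms in operation counts are understood to be at least $1$.

We use the Tarski–Seidenberg theorem [15] repeatedly. A first-order formula over the reals of bounded length is equivalent to a fixed Boolean combination of polynomial sign conditions in its parameters and free variables. It can therefore be decided with $O(1)$ basic operations. If it defines a single number, that number is a root of one of the polynomials that do not vanish identically at the given parameters. Hence $O(1)$ root extractions and tests compute any point defined by such a formula.

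## III. Localization by an Inscribed Ellipsoid

### A. Frames

Put $\rho=16m^3$. When $\mathcal P\ne\emptyset$, a vector $c$ and an invertible $m\times m$ matrix $E$ form a *frame of level $\Delta$* if

$$F\le F^*+\Delta\ \text{ on } c+E\mathbb B,\qquad y^*\in c+\rho E\mathbb B. \tag{4}$$

Let $S_i(y)$ be the $i$th block of $S(y)$. Put $D_i=\{y:S_i(y)\ge0\}$ and $D=\bigcap_iD_i$. Since $S(0)=I$, the origin is interior to $D$, and $S>0$ throughout the interior. For an ellipsoid $c+E\mathbb B\subset D$, write

$$B(z)=S(c)^{-1/2}S(c+Ez)S(c)^{-1/2}-I,\qquad f(z)=F(c+Ez)-F(c). \tag{5}$$

The map $B$ is linear, and $I\pm B(z)\ge0$ on $\mathbb B$. Thus $\|B(z)\|_2\le|z|$. When $y^*$ exists, we put $z^*=E^{-1}(y^*-c)$ and $f^*=f(z^*)$.

### B. The First Frame

Consider the problem

$$\text{maximize }\ \omega(c,E)=\frac{b'c}{n}+\log\det E\quad\text{subject to}\quad E=E'>0,\quad c+E\mathbb B\subset D. \tag{6}$$

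Every ellipsoid has a representation with $E=E'>0$, and $\omega$ depends only on its center and volume. The fingers enter (6) only as constraints, so a few of them determine the solution. A variant of John's argument [16] shows that this solution still locates $y^*$.

*Lemma III.1:* Problem (6) has a solution if and only if $\mathcal P\ne\emptyset$. If $(c,E)$ is a solution and

$$|E^{-1}(\hat c-c)|\le\tfrac18,\qquad\|E^{-1}\hat E-I\|\le\tfrac18, \tag{7}$$

then $(\hat c,\hat E/3)$ is a frame of level $4mn$.

*Proof:* Let $P\in\mathcal P$. For $y\in D$,

$$\operatorname{tr}P-b'y=\operatorname{tr}(PS(y))\ge\lambda_{\min}(P)\|S(y)\|.$$

By independence of the $A_j$, there are data-dependent numbers $\gamma_0$ and $\gamma_1>0$ with $b'y\le\gamma_0-\gamma_1|y|$ on $D$. Averaging over the ends of the longest axis of an inscribed ellipsoid gives

$$b'c\le\gamma_0-\gamma_1\max\{|c|,\|E\|_2\}.$$

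So the superlevel sets in (6) are compact, and a solution exists.

Conversely, let $(c,E)$ solve (6), and put $\beta=Eb/n$. Suppose that $c+Ez\in D$ and $z\ne0$. For $0<t<1$, the points

$$(1-t)w+\frac t2\Big(1+\frac{z'w}{|z|}\Big)z,\qquad w\in\mathbb B,$$

form an ellipsoid in the convex hull of $\mathbb B$ and $z$. Its image under $v\mapsto c+Ev$ lies in $D$. Optimality gives

$$\tfrac t2\beta'z+(m-1)\log(1-t)+\log\big(1-t+\tfrac t2|z|\big)\le0.$$

Dividing by $t$ and letting $t\to0$, we find

$$|z|+\beta'z\le2m\qquad\text{whenever }c+Ez\in D. \tag{8}$$

Taking unit vectors $z$ shows that $|\beta|\le2m-1$.

Now $f(z)=-n\beta'z-\log\det(I+B(z))$ on the domain of $f$. By (8),

$$f(z)\ge n\big(|z|-\log(1+|z|)-2m\big).$$

Since $x-\log(1+x)\ge\max\{0,x/2-1/4\}$, the minimum of $f$ is attained, and so $\mathcal P\ne\emptyset$. The same bound and $f^*\le f(0)=0$ give

$$f^*\ge-2mn,\qquad|z^*|\le4m+\tfrac12. \tag{9}$$

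For $|z|\le1/2$, we have $f(z)\le n(m-\frac12+\log2)\le2mn$. Thus $F\le F^*+4mn$ on $c+\frac12E\mathbb B$.

By (7), this set contains $\hat c+\frac13\hat E\mathbb B$. Also $y^*=\hat c+\frac13\hat Ew$ with $|w|\le\frac{24}7(4m+\frac58)\le\rho$. ∎

### C. Finding the Ellipsoid

Chazelle and Matoušek [13] find the largest ellipsoid in a polytope in linear time by derandomizing Clarkson's algorithm [12]. We adapt Chan's simpler derandomization [14] to (6), which has curved constraints and may have no solution.

*Lemma III.2:* With $O(N)$ basic operations one can decide whether (6) has a solution. If it does, the solution is unique, and one obtains a first-order formula of bounded length that defines it.

*Proof:* Regard $x=(c,E)$ as a point of $\mathbb R^s$, where $s=m(m+3)/2$. The sets $C_i=\{x:E>0,\ c+E\mathbb B\subset D_i\}$ are convex. For $R>0$ and $J\subset\{1,\dots,N\}$, let $x_R(J)$ maximize $\omega$ over the ellipsoids contained in $R\mathbb B\cap\bigcap_{i\in J}D_i$. It exists by compactness.

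*1) Uniqueness:* By concavity of $\omega$ and strict concavity of $\log\det$, two maximizers have the form $(c\pm v,E)$ with $b'v=0$. If $v\neq0$, put $u=E^{-1}v/|E^{-1}v|$. The convex hull of the two ellipsoids contains $c+(E+vu')\mathbb B$, which has larger volume. This is a contradiction.

*2) Cores:* Call $J\subset H$ a *core* of $H$ if $|J|\le s$ and $x_R(J)\in C_i$ for all $i\in H$. Then $x_R(J)=x_R(H)$.

Every $H$ has a core. Indeed, consider the convex set of ellipsoids in $R\mathbb B$ with $\omega>\omega(x_R(H))$. It is disjoint from $\bigcap_{i\in H}C_i$, which is nonempty. By Helly's theorem, it is disjoint from the intersection of at most $s$ of these $C_i$. Their indices form a core, by uniqueness.

*3) Tests:* A feasible $(c,E)$ equals $x_R(J)$ exactly when

$$b'(\tilde c-c)/n+\operatorname{tr}(E^{-1}\tilde E)\le m$$

for all feasible $(\tilde c,\tilde E)$. For $|J|\le s$, the statement $x_R(J)\in C_i$ is therefore a first-order formula of bounded length. Its truth value is constant for large $R$, and this eventual value is decidable in $O(1)$ basic operations. For the analysis, fix $R$ so large that all these finitely many statements have their eventual values. The algorithm never needs $R$.

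*4) A small test set:* Put $\gamma=1/(2(s+1)(s+2))$. Within a group of $r$ indices, only $O(r^s)$ sets $\{i:x\notin C_i\}$ occur as $x$ varies. This is because $O(r)$ polynomials of bounded degree in $s$ variables have $O(r^s)$ sign patterns [15].

Among any collection of these sets with more than $\gamma r$ elements each, some index lies in at least a fraction $\gamma$. Greedy selection therefore meets all such sets with $O(\gamma^{-1}\log r)$ indices. Fix a constant $r$ for which this number is at most $\gamma r$. The sets can be listed, and the selection made, in $O(1)$ basic operations.

Split $H$ into groups of size $r$ and a smaller remainder. Let $J_0$ consist of the selected indices and the remainder. Then $|J_0|\le\gamma|H|+r$. Any $x\in\bigcap_{i\in J_0}C_i$ violates at most $\gamma|H|$ constraints of $H$.

*5) Recursion:* If $|H|<r/\gamma$, find a core by enumeration. Otherwise, for $t=0,1,\dots$, compute a core of $J_t$ recursively and list

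$$V_t=\{i\in H:x_R(J_t)\notin C_i\}.$$

If $V_t$ is empty, return that core. If not, put $J_{t+1}=J_t\cup V_t$.

Fix a core $H^*$ of $H$. If $V_t$ misses $H^*$, then $x_R(J_t)$ is feasible for $H^*$ and has value at least $\omega(x_R(H))=\omega(x_R(H^*))$. Uniqueness then gives $V_t=\emptyset$. So each unsuccessful round adds a new element of $H^*$.

There are thus at most $s+1$ recursive calls, each on at most $(s+1)\gamma|H|+r\le|H|/(2s+2)$ indices. The cost satisfies

$$T(h)\le(s+1)\,T\big(h/(2s+2)\big)+O(h),$$

and hence $T(N)=O(N)$.

The result $J$ is a core of $\{1,\dots,N\}$ for all large $R$. A point $x$ solves (6) if and only if $x=x_R(J)$ for all large $R$. This is the required formula, and its solvability is decidable in $O(1)$ basic operations. ∎

## IV. Refinement by Merging Fingers

In the coordinates of a frame, the data of every finger are bounded. Fingers with small data can be replaced together by one quadratic form. The others fall into few classes after rounding. Rounding after an affine normalization is familiar from geometric coresets [17]. Here we need its error to be proportional to the current level, so that the step can be repeated. We call one such step a *sweep*.

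*Lemma IV.1:* Let $\nu=m^2+17m$. There are constants $K\ge2$ and $q_0\ge K^2$ with the following property. Given an integer $q\ge q_0$ and a frame of known level $\Delta$, one can compute a frame of level $K\Delta/q\le\Delta/\sqrt q$. This takes $O(N+q^\nu)$ basic operations and $O(\min\{N,q^2\Delta\})$ integer parts of numbers in $[-q^4,q^4]$.

*Proof:* Use the notation (5). Let $B_i(z)$ be the blocks of $B(z)$, and $e_1,\dots,e_m$ the standard basis. Then

$$f(z)=g'z+\sum_i\psi(B_i(z)),\qquad g_j=-b'Ee_j-\operatorname{tr}B(e_j). \tag{10}$$

The vector $g$ and all $B_i(e_j)$ are computed in $O(N)$ basic operations. Put $u_i^2=\sum_j\|B_i(e_j)\|^2$, so that $\|B_i(z)\|\le u_i|z|$. By (4),

$$\|B(e_j)\|^2\le-\log\det\big(I-B(e_j)^2\big)=f(e_j)+f(-e_j)\le2\Delta.$$

Therefore

$$\sum_iu_i^2\le2m\Delta. \tag{11}$$

Throughout the proof, $|z|\le\rho$ and $q_0$ is sufficiently large.

*1) Light fingers:* Call finger $i$ *light* if $u_i\le1/q$. Then $\|B_i(z)\|\le1/2$. On this range, Taylor's formula gives $|\psi(X)-\frac12\|X\|^2|\le\|X\|^3$. Replace the light terms of (10) by $\frac12\sum\|B_i(z)\|^2$, a single quadratic form in $z$. By (11), the error is at most $2m\rho^3\Delta/q$.

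*2) Heavy fingers:* At most $2mq^2\Delta$ fingers are not light, and we call them *heavy*. The real and imaginary parts of the entries of $B_i(e_j)$ lie in $[-1,1]$. Round them to multiples of $q^{-4}$, keeping the matrices Hermitian. The resulting linear maps satisfy

$$\|\tilde B_i(z)-B_i(z)\|\le\sqrt{6m}\,\rho\,q^{-4}\le\frac1{2q}. \tag{12}$$

There are at most $(2q^4+1)^{4m}$ possible maps $\tilde B_i$. Record the multiplicity of each in a table.

*3) Evaluation on a grid:* Call a point $z\in\rho\mathbb B\cap(mq)^{-1}\mathbb Z^m$ *admissible* if $I+\tilde B_i(z)\ge I/q$ for every heavy finger. At such a point $f$ is finite. Moreover, $I+X\ge I/(2q)$ on the segment from $B_i(z)$ to $\tilde B_i(z)$, so $\nabla\psi(X)=I-(I+X)^{-1}$ has norm $O(q)$ there. By (12), replacing $B_i$ by $\tilde B_i$ changes a heavy term by $O(q^{-3})$.

The determinant in that term lies between $q^{-2}$ and a constant. Scaling by powers of two and summing a power series gives its logarithm within $q^{-3}$, in $O(\log q)$ basic operations.

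Let $\tilde f(z)$ be the value computed from (10) with these replacements. Summing the errors gives a constant $K_1$ such that

$$|\tilde f(z)-f(z)|\le K_1\Delta/q\qquad\text{for admissible }z. \tag{13}$$

The grid has $O(q^m)$ points. Using the table, we find all admissible points and their values in $O(q^{17m}\log q)$ basic operations.

*4) The nearly optimal points:* Let $t\in\{4/q,8/q\}$ and $z_t=(1-t)z^*$. If $z=z_t+tw$ with $|w|\le1/2$, convexity gives

$$|z|\le\rho,\qquad I+B(z)\ge\tfrac t2I\ge\tfrac2qI,\qquad f(z)\le f^*+8\Delta/q. \tag{14}$$

A grid cell has diameter at most $1/q\le t/2$. So every vertex of a cell containing $z_t$ satisfies (14), and is admissible by (12).

Let $\Gamma$ be the set of admissible points with $\tilde f\le\min\tilde f+(2K_1+8)\Delta/q$. By (13) and (14),

$$f^*-K_1\Delta/q\ \le\ \min\tilde f\ \le\ f^*+(K_1+8)\Delta/q .$$

It follows that $\Gamma$ contains the vertices of both cells. It also follows that $f\le f^*+K\Delta/q$ on $\Gamma$, where $K=4K_1+16$. This bound extends to the convex hull of $\Gamma$, which has interior and contains $z_{4/q}$ and $z_{8/q}$.

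*5) The new frame:* By enumeration, in $O(q^{m(m+1)})$ operations, find a simplex of largest volume with vertices $v_0,\dots,v_m\in\Gamma$. Barycentric coordinates are signed volume ratios. They therefore lie in $[-1,1]$ on $\Gamma$ and on its convex hull. Those of $z^*=2z_{4/q}-z_{8/q}$ lie in $[-3,3]$.

Let $\bar v$ be the centroid of the simplex, and put

$$M=\frac{[\,v_1-v_0,\ \dots,\ v_m-v_0\,]}{m(m+1)}.$$

Every point of $\bar v+M\mathbb B$ has nonnegative barycentric coordinates. Also $z^*=\bar v+Mw$ with $|w_j|\le4m(m+1)$, so $|w|\le\rho$. Thus $(c+E\bar v,EM)$ is a frame of level $K\Delta/q$. ∎

## V. Uniform Quadratic Convergence

### A. Main Result

The preceding lemmas now yield our strengthening of [1, Theorem V.1].

*Theorem V.1:* Fix $m$. There is a deterministic algorithm which, given linearly independent $A_1,\dots,A_m\in\mathcal S_B$ and any $b\in\mathbb R^m$, decides in $O(N)$ basic operations whether $\mathcal P$ is empty. If it is not, the algorithm returns $P_0\in\mathcal P$ from which the iteration (2) satisfies

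$$\delta(P_k)\le\tfrac14\,(2N)^{-2^k}\qquad\text{for all }k\ge0. \tag{15}$$

The point $P_0$ can be computed within any one of the following budgets:

(a) $O(N)$ basic operations and roundings, and $O(1)$ root extractions;

(b) $O(N+\log\log\kappa)$ basic operations and roundings;

(c) $O(N\log\log N+\log\log\kappa)$ basic operations.

The constants depend only on $m$. No initial point and no bound on $\kappa$ is required.

*Proof:* Lemmas III.1 and III.2 decide feasibility. It then suffices to find a frame of level $(16n)^{-2}$. Applied to its center, Lemma II.1 gives $P_0\in\mathcal P$ with $4\delta(P_0)\le1/n\le1/2$, and then $4\delta(P_{k+1})\le(4\delta(P_k))^2$. This is (15).

*Budget (a):* Compute the solution $(c,E)$ of (6) from the formula of Lemma III.2, using $O(1)$ root extractions. Then $(c,E/3)$ is a frame of level $4mn$.

Apply sweeps with $q=\max\{q_0,\lfloor N^{1/\nu}\rfloor\}$, an integer that can be found by counting. Each sweep costs $O(N)$, rounds only numbers of magnitude $O(N)$, and divides the level by at least $\sqrt q$. The level must fall by the factor $1024\,mn^3$. Since $N\le(2q)^\nu$, a bounded number of sweeps suffices.

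*Budget (b):* Only the computation of the first frame changes. At the outset, orthonormalize the $A_j$ and transform $b$ accordingly. This costs $O(N)$ and preserves $\mathcal P$. Now $\|S(y)-S(\tilde y)\|=|y-\tilde y|$ and $|b|\le\sqrt n\,\kappa$.

We first bound the solution of (6). On $c+\frac13E\mathbb B$ we have $F-F^*\le4mn$. By (3) and $x-\log(1+x)\ge x/2-1/4$, this gives $0<S(y)\le(8mn+2)\kappa I$ there. Hence

$$|c|+\|E\|=O(n^{3/2}\kappa). \tag{16}$$

Next, $S(y^*)\ge I/\kappa$, so $y^*+w\in D$ whenever $|w|\le1/\kappa$. Apply (8) to $z=z^*+E^{-1}w$ and use (9):

$$|E^{-1}w|\le2m+(1+|\beta|)|z^*|+|b||w|/n=O(1).$$

Therefore

$$\|E^{-1}\|=O(\kappa). \tag{17}$$

We use the following special case of Renegar's theorem [11]. Suppose that a first-order formula of bounded length, with real parameters, defines a single point. Given $r\ge4$, one can compute a bounded list of points with $O(\log\log r)$ arithmetic operations and comparisons. If the defined point has norm at most $r$, some listed point is within $1/r$ of it.

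Run this procedure with $r=2^{2^{2^j}}$ for $j=1,2,\dots$. Round $j$ costs $O(2^j)$, including the repeated squaring that forms $r$. Test each listed point for (7). This is a first-order condition of bounded length, since $(c,E)$ is defined by one.

By (16) and (17), a test succeeds once $r$ exceeds a constant times $n^{3/2}\kappa$. The total cost is $O(\log\log(n\kappa))$. Lemma III.1 supplies a frame of level $4mn$, and the sweeps proceed as in (a).

*Budget (c):* Obtain the first frame as in (b). In the sweeps, find integer parts by bisection, at $O(\log q)$ basic operations each. At level $\Delta\le4mn$, choose

$$q=\max\Big\{q_0,\ \big\lfloor\min\{N^{1/\nu},(N/\Delta)^{1/3}\}\big\rfloor\Big\}.$$

Then $q^\nu=O(N)$ and $q^2\Delta\log q=O(N)$, so a sweep still costs $O(N)$.

The ratio $\theta=N/\Delta$ starts at $1/(8m)$. Each sweep multiplies it by at least

$$\sqrt q\ \ge\ \max\big\{\sqrt2,\ \min\{N^{1/(4\nu)},\theta^{1/12}\}\big\}.$$

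It reaches the target $N(16n)^2$ after $O(\log\log N)$ sweeps. ∎

Under budget (a), an exactly balanced grasp with relative error $\varepsilon$ thus costs $O(N\log\log(1/\varepsilon))$ operations for all feasible data. If $\varepsilon$ is a fixed negative power of $N$, the total is $O(N)$.

### B. Optimality of the Operation Count

Budget (b) cannot be improved over the class (1). In particular, the root extractions in (a) cannot be replaced by square roots. The reason is that the optimum can encode a cube root. The argument is in the spirit of the lower bounds in [18], and estimates radical expressions as in [19]. The instances are data for (1), and we do not claim that they come from a physical hand.

*Theorem V.2:* Let $m=6$, $N\ge4$, and $a\ge5$. There are feasible data with $\kappa=a^{\Theta(1)}$ on which any algorithm using basic operations and roundings needs $\Omega(N+\log\log\kappa)$ operations to output $P$ with $\delta(P)\le1/2$.

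*Proof:* Put $x=1+y_1$, $u=2+y_2$, and

$$Y_1(y)=\begin{bmatrix}1&x\\x&u\end{bmatrix},\qquad Y_2(y)=\begin{bmatrix}a&u\\u&x\end{bmatrix}.$$

Let $G_i$ be the inverse of the lower Cholesky factor of $Y_i(0)$. Define $A_1,A_2$, supported on the first two blocks, by $S_i(y)=G_iY_i(y)G_i'$. Set $b_1=b_2=0$. The other four constraints fix the diagonal entries of blocks 3 and 4 at $1$.

Up to a constant, the part of $F$ that depends on $y_1,y_2$ is $-\log(u-x^2)-\log(ax-u^2)$. Its gradient vanishes at $x=a^{1/3}/2$, $u=a^{2/3}/2$. So the first block of $P^*$ has determinant $4a^{-2/3}$, and all blocks after the second equal $I$. These formulas also give $\kappa=a^{\Theta(1)}$. If $\delta(P)\le1/2$, the determinant $w$ of the first block of $P$ satisfies

$$a^{-2/3}\le w\le9a^{-2/3}. \tag{18}$$

Suppose that the algorithm takes $\ell$ operations. Writing the output requires $\ell\ge N$. The nonconstant data are obtained from $a$ by $O(1)$ basic operations, and all possible results of roundings can be listed by $O(N)$ additions and subtractions.

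Follow the executed path, carrying numerators and denominators separately and using $\sqrt{U/V}=\pm\sqrt{UV}/V$. This gives $w=U/V$, where $U,V\ne0$ are built from $1$ and $a$ by at most $k=O(\ell)$ additions, subtractions, multiplications, and square roots.

Replace $a$ by a variable $t$. Let $U_\sigma(t)$ be the values of the expression for $U$ under all sign choices for the square roots, and put

$$p(t,X)=\prod_\sigma\big(X-U_\sigma(t)\big)=\sum_jp_j(t)X^j.$$

This polynomial has integer coefficients and degree at most $2^k$ in $X$, and $p(a,U)=0$. On $|t|=1$ we have $|U_\sigma|\le2^{2^k}$. By Cauchy's estimate, all coefficients are bounded by $h=(1+2^{2^k})^{2^k}$.

We claim that $\log a\le2^{O(k)}$, and may assume $a\ge2h+1$. Every nonzero $p_j$, of degree $d_j$, then satisfies

$$\tfrac12a^{d_j}\le|p_j(a)|\le2h\,a^{d_j}. \tag{19}$$

A square root at most doubles the denominators of the exponents in a Puiseux expansion at infinity. So the leading exponents of the nonzero $U_\sigma$ lie in $\Lambda=2^{-k}\mathbb Z$. By the Newton polygon, these exponents are the breakpoints of the function $\theta\mapsto\max_j(d_j+j\theta)$.

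Write $|U|=a^\theta$, and let $\eta$ be the distance from $\theta$ to $\Lambda$. One of the numbers $d_j+j\theta$ exceeds all the others by at least $\eta$, because the slopes are distinct integers. Since $p(a,U)=0$, (19) forces $a^\eta\le2^{k+2}h$.

The same holds for $V$. But $-2/3$ is at distance $2^{-k}/3$ from $\Lambda$, so (18) gives

$$\tfrac13\,2^{-k}\log a\le2\log(2^{k+2}h)+\log9.$$

This proves the claim. Hence $\ell=\Omega(\log\log a)$, as well as $\ell\ge N$. ∎

### C. Changing External Forces

Theorem V.1 uses no previous solution, so it covers arbitrary changes of load and contact geometry. When only the load changes, even the pass over the fingers can be moved off line.

*Theorem V.3:* Fix $m$ and linearly independent $A_1,\dots,A_m\in\mathcal S_B$. After preprocessing with $n^{O(1)}$ basic operations, any $b\in\mathbb R^m$ can be handled with $O(\log N)$ basic operations and $O(1)$ root extractions. The result is either a correct report that $\mathcal P=\emptyset$, or a vector $y$ with $\delta(S(y)^{-1})\le1/(8N)$.

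*Proof:* For feasible $b$, start from the frame $(c,E/3)$ of level $\Delta=4mn$ given by (6). Perform one sweep in which every finger is treated as heavy. Round the entries of $Eb$ to multiples of $q^{-4}$ as well, and form $g$ in (10) from the rounded numbers. Note that $|Eb|=n|\beta|\le2mn$.

The total evaluation error is $O(Nq^{-3})$, so (13) holds with a possibly larger constant. A suitable $q=O(n^3)$ gives $y=c+E\bar v/3$ with $F(y)-F^*\le(16n)^{-2}$. By Lemma II.1, this $y$ has the required accuracy. The vector $\bar v$ depends on $b$ only through the rounded numbers.

For each $J$ with $|J|\le s$, each $i$ and $j$, and each rounding threshold, consider these statements about $b$:

- $x_R(J)\in C_i$ for all large $R$;
- $x_R(J)$ is eventually constant;
- for the frame built from that constant value, a specified real coordinate of $B_i(e_j)$ or $Eb$ is at least the threshold.

There are $n^{O(1)}$ statements, each a first-order formula of bounded length. Their truth values determine feasibility, a core $J$, and the rounded numbers, hence $\bar v$. By Tarski–Seidenberg, these values are determined by the signs of $n^{O(1)}$ polynomials in $b$ of bounded degree.

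Treating monomials as new variables turns the polynomials into hyperplanes in a space of bounded dimension. For $p$ such hyperplanes, preprocessing in $p^{O(1)}$ operations allows the face containing a query point to be found in $O(\log p)$ operations [20]. For each face, store the feasibility verdict, $J$, and $\bar v$ determined by its signs. Faces for which these are undefined contain no query.

A query looks up this record, computes $(c,E)$ from $J$ and $b$ by $O(1)$ root extractions, and returns $c+E\bar v/3$. ∎

Finger $i$ obtains its force from $S_i(y)^{-1}$ in $O(1)$ operations. These forces balance the load only approximately. Lemma II.1 restores exact balance in $O(N)$ operations and yields a start satisfying (15).

## VI. Conclusion

The Newton iteration of [1] can be made quadratically convergent from its first step, with absolute constants and without a feasible initial grasp. With rounding and root extraction, the preparation costs as much as a bounded number of Newton steps, however ill-conditioned the grasp. With rounding and square roots only, its worst-case cost is $\Theta(N+\log\log\kappa)$.

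The results assume exact arithmetic and a fixed number of constraints. Quantifier elimination and grid enumeration make the constants very large, and the starting point need not depend continuously on the data. We leave open whether the factor $\log\log N$ in budget (c) is necessary, and whether the same guarantees can be reached with practical constants.
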